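# Exact Hybrid $L_p\times\ell_p$-Performance Analysis and Control of Linear Time-Varying Positive Impulsive Systems with Separable Storage Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Separable functions are known to characterize the hybrid $L_p\times\ell_p$-gain of a linear time-varying positive impulsive system for $p=1$ and $p=\infty$. We treat all the intermediate exponents. For systems with bounded coefficients and given impulse times, and for every $1<p\le\infty$, we obtain a convex condition that is necessary and sufficient for uniform exponential stability with gain less than $\gamma$. For $p=\infty$ it reduces to Briat's linear inequalities. For $p<\infty$ it yields a sum-separable storage function, and hence a diagonal bounded real lemma when $p=2$.

For $1<p<\infty$, the storage function can be built from a window of length $h$ on each side of the current time, at a loss of $O(h^{-2})$ in the gain. The constant depends only on $p$, the coefficient bound and the stability constants. This rate is optimal in the worst case among all sum-separable storage functions, even if the whole past, or the whole future, is available. We deduce necessary and sufficient conditions under dwell-time constraints. For given impulse times, we also obtain exact convex conditions for the design of structured state feedback with a positive closed loop.

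## 1 Introduction

The stability and performance of a linear positive system can often be certified by a function that treats each state coordinate separately. For linear time-invariant (LTI) systems, this leads to linear programs for the $L_1$- and $L_\infty$-gains [3, 4] and to a diagonal matrix inequality for the $L_2$-gain [4, 5]. It is also what makes structured state-feedback design convex. Discrete-time periodic systems can be brought back to the LTI case by lifting [6].

Less is known for general linear time-varying (LTV) systems, whose gains are no longer determined by a static gain matrix. Khong and Rantzer [7] obtained diagonal Lyapunov functions in the absence of inputs. Building on [2], Briat characterized the hybrid $L_\infty\times\ell_\infty$-gain of LTV positive impulsive systems [1, Theorem 2.9], as well as their $L_1\times\ell_1$-gain [1, Theorem 2.11]. More recent work includes converse Lyapunov theorems for impulsive systems [8] and dissipativity on cones with linear supply rates [9, 10]. We know of no exact separable characterization of the gain of general LTV positive systems at an intermediate exponent, even $p=2$.

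Interpolating between the two known gains does not provide one. With $1/p+1/q=1$, the static map $\operatorname{diag}(n^{-1/p}\mathbf 1_n,\,n^{-1/q}\mathbf 1_n^{\mathsf T})$ has $p$-gain $1$, whereas the Riesz–Thorin bound is $n^{2/(pq)}$.

This paper extends the main theorem of [1] to the intermediate exponents and determines how much information about the system a separable certificate needs. For positive systems with bounded coefficients, we prove the following.

- For $1<p\le\infty$ and given impulse times, uniform exponential stability with gain less than $\gamma$ is equivalent to a convex condition on a positive vector-valued function $\xi$ (Theorem 2.9). For finite $p$, the storage function is $\sum_i\xi_i^{1-p}|x_i|^p$.
- For $1<p<\infty$ and uniformly exponentially stable systems, $\xi$ can be taken to depend only on the coefficients within distance $h$ of the current time, at a loss of $O(h^{-2})$ (Theorem 2.8). Each impulse counts as one unit of time.
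- For $1<p<\infty$, there is a family of two-state systems on which sum-separable storage functions lose at least a constant times $h^{-2}$ if either their memory or their preview is limited to $h$ (Theorem 2.10). For $p=\infty$, by contrast, no preview is needed.

Several ingredients come from earlier work. The iteration in Lemma 2.6 is the usual proof of Gagliardo's converse to the Schur test [11]. Dominating a nonnegative matrix by a geometric mean of two others is the idea behind Pisier's description of regular operators [12], and power cones are used for norms of nonnegative matrices in [13]. Lemma 2.7 extends the classical construction of a diagonal Lyapunov matrix from a primal and a dual vector [4, 7]. Our averaging over windows is inspired by the IMS localization formula [14] and by [15]. Non-separable quadratic storage functions with finite memory and preview were developed for discrete-time switched systems in [16, 17]. The proofs below do not rely on any of these results.

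**Outline.** Section 2 contains the general results. Section 3 applies them to dwell-time constraints and Section 4 to state feedback. Section 5 records particular cases.

**Notations.** Inequalities between vectors or matrices are entrywise, and so are products, powers and absolute values of vectors. The symbol $\preceq$ denotes the semidefinite order. We write $\mathbf 1$ for a vector of ones, $e_i$ for the basis vectors and $\operatorname{col}$ for vertical stacking. The norm $\|Q\|_*$ is the larger of the induced $1$- and $\infty$-norms of $Q$. Throughout, $1/p+1/q=1$.

## 2 General hybrid $L_p\times\ell_p$-performance results for LTV positive impulsive systems

### 2.1 Preliminaries

The systems studied in [1] have the form

$$
\begin{aligned}
\dot x&=\tilde A(t)x+\tilde E_c(t)w_c, & z_c&=\tilde C_c(t)x+\tilde F_c(t)w_c,\\
x(t_k^+)&=\tilde J(k)x(t_k)+\tilde E_d(k)w_d(k), & z_d(k)&=\tilde C_d(k)x(t_k)+\tilde F_d(k)w_d(k),
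\end{aligned}\tag{1}
$$

with initial time $t_0$ and impulse times $t_1<t_2<\cdots$. Signals are measured in the norm $(\|w_c\|_{L_p}^p+\|w_d\|_{\ell_p}^p)^{1/p}$, or by the maximum of the two norms if $p=\infty$.

To handle flows and jumps together, we let each jump take one unit of time, as in the calculus on time scales [18]. Let $\mathbb J\subset\mathbb R$ be a set of *jump points* at mutual distance at least $1$, and put

$$\mathbb H=\mathbb R\setminus\bigcup_{j\in\mathbb J}(j,j+1).$$

The points of $\mathbb H\setminus\mathbb J$ are *flow points*. Let $\mu$ be the Lebesgue measure on $\mathbb H$ plus the counting measure on $\mathbb J$. "Almost everywhere" refers to $\mu$, so it includes all jump points.

Let $\iota$ be the indicator of $\mathbb J$, and set $\tau^+=\tau+\iota(\tau)$ and $f^+(\tau)=f(\tau^+)$. An *arc* is a function on $\mathbb H$ that is absolutely continuous on every compact interval contained in $\mathbb H$. For an arc $f$, define

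$$
(\mathrm Df,\ \mathrm D^*f)=\begin{cases}(\dot f,\ -\dot f)&\text{at flow points},\\ (f^+,\ f)&\text{at jump points}.\end{cases}
$$

We study the system

$$\mathrm Dx=A(\tau)x+E(\tau)w,\qquad z=C(\tau)x+F(\tau)w,\qquad\tau\in\mathbb H,\tag{2}$$

where $x\in\mathbb R^n$ and the coefficients are bounded Borel functions. It is called *positive* if $E,C,F\ge0$, $A$ is Metzler at flow points, and $A\ge0$ at jump points.

System (1) is a special case of (2). Send $t\in(t_k,t_{k+1}]$ to $t+k$ and $t_k^+$ to $t_k+k$, and pad inputs and outputs with zeros to common dimensions. Before $t_0$, set $A=-I$ and $E=C=F=0$. This affects neither stability nor the gain, and the hybrid norm becomes the norm of $L_p(\mu)$. Continuous-time systems correspond to $\mathbb J=\emptyset$ and discrete-time systems to $\mathbb J=\mathbb Z$.

Let $\Phi(\tau,s)$, $\tau\ge s$, be the transition matrix of (2). It is nonnegative when the system is positive.

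**Definition 2.1.** System (2) is *uniformly exponentially stable* (UES) if $\|\Phi(\tau,s)\|_*\le Me^{-\alpha(\tau-s)}$ for some $M,\alpha>0$ and all $\tau\ge s$. For $L>0$, the class $\mathcal S(L,M,\alpha)$ consists of the positive systems, of any dimensions and with any $\mathbb J$, that satisfy this estimate and whose coefficients are bounded by $L$ in $\|\cdot\|_*$.

For (1), $\tau-s$ is the elapsed time plus the number of jumps, so this is the stability notion of [1]. The input-output operator of a UES system is $(Gw)(t)=\int G(t,ds)w(s)$, where

$$G(t,ds)=1_{s<t}\,C(t)\Phi(t,s^+)E(s)\,\mu(ds)+F(t)\,\mathrm{Dirac}_t(ds).$$

Its adjoint is

$$(G^*y)(s)=E(s)^{\mathsf T}\int_{t\ge s^+}\Phi(t,s^+)^{\mathsf T}C(t)^{\mathsf T}y(t)\,\mu(dt)+F(s)^{\mathsf T}y(s).\tag{3}$$

Every interval of length one has measure at most $2$. Hence, for $\beta\ge0$,

$$\sup_t\int|t-s|^\beta e^{-\alpha|t-s|}\mu(ds)\le c(\alpha,\beta)<\infty.\tag{4}$$

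In particular, $G$ is bounded on $L_1(\mu)$ and $L_\infty(\mu)$, and therefore on $L_p(\mu)$. Its norm $\|G\|_p$ there is the *hybrid $L_p\times\ell_p$-gain*.

**Definition 2.2.** Let $1<p\le\infty$ and $\gamma>0$. Let $\xi$ be an $\mathbb R^n$-valued arc whose entries lie between two positive constants, and put

$$X=\operatorname{diag}(\xi),\qquad N=\begin{bmatrix}AX&E\\CX&F\end{bmatrix}.$$

We call $\xi$ a *certificate of level $\gamma$* if there is an $\varepsilon>0$ such that, at almost every $\tau$, some matrices $R,S$ of the size of $N$ satisfy

$$R\mathbf 1+\varepsilon\mathbf 1\le\begin{bmatrix}\mathrm D\xi\\ \gamma^q\mathbf 1\end{bmatrix},\qquad S^{\mathsf T}\mathbf 1\le\begin{bmatrix}\iota\,\xi\\ \mathbf 1\end{bmatrix}\tag{5}$$

and

$$
\begin{cases}
N_{ii}\le R_{ii}/q+S_{ii}/p&\text{if $\tau$ is a flow point and } i\le n,\\[2pt]
R_{ij},S_{ij}\ge0,\quad N_{ij}\le R_{ij}^{1/q}S_{ij}^{1/p}&\text{for all other entries.}
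\end{cases}\tag{6}
$$

Condition (6) defines a closed convex cone of triples $(N,R,S)$. The conditions are thus jointly convex in $(\xi,R,S,\gamma^q,\varepsilon)$.

**Remark 2.3.** For $p=\infty$ we use the convention $0^0=1$. For a positive system the best choice is then $R=N$, $S=0$, and (5)–(6) become

$$A\xi+E\mathbf 1+\varepsilon\mathbf 1\le\mathrm D\xi,\qquad C\xi+F\mathbf 1+\varepsilon\mathbf 1\le\gamma\mathbf 1.\tag{7}$$

Written out at flow and jump points, these are the four inequalities of [1, Theorem 2.9], with strictness understood uniformly in time. Uniformity is needed. The scalar system $\tilde A(t)=-(1+t)^{-2}$, $\tilde J(k)=1-2^{-k}$, with zero input and output matrices, satisfies the pointwise strict inequalities with $\xi=1$ but is not UES.

**Definition 2.4.** Suppose that a function $f_\Sigma$ on the time axis of $\Sigma$ is assigned to each system $\Sigma$ of some family. The assignment has *memory $h_-$ and preview $h_+$*, with $h_\pm\in[0,\infty]$, if $f_\Sigma(\tau)=f_{\Sigma'}(\tau')$ whenever the following holds: after translating $\tau$ and $\tau'$ to $0$, the two systems have the same flow points, jump points and coefficients in $[-h_-,h_+]$.

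### 2.2 Certificates with finite memory and preview

In this subsection $1<p<\infty$ and the system belongs to $\mathcal S(L,M,\alpha)$. The letter $c$ denotes positive constants that depend only on $(p,L,M,\alpha)$. "Large $r$" means that $r\ge2$ and that $r$ exceeds such a constant.

Let $\theta$ equal $1$ on $(-\infty,r]$, equal $0$ on $[r+1,\infty)$, and be affine in between. For a jointly Borel family $f_s(\tau)$, $\tau\ge s^+$, put

$$\langle f\rangle(\tau)=\int_{s<\tau}\theta(\tau-s)f_s(\tau)\,\mu(ds).$$

Suppose that each $f_s$ is a nonnegative arc. Suppose also that, for $\tau-s\le r+2$, $f_s(\tau)$ is bounded and $|\dot f_s(\tau)|$ is dominated by a locally integrable function of $\tau$. Then $\langle f\rangle$ is an arc, and almost everywhere

$$\mathrm D\langle f\rangle(\tau)\ge f_\tau(\tau^+)+\langle\mathrm Df\rangle(\tau)-\int_{r-1\le\tau-s\le r+1}f_s(\tau^+)\,\mu(ds).\tag{8}$$

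At flow points this follows from the Leibniz rule, which Fubini's theorem justifies, and from $\theta'=-1_{(r,r+1)}$. At jump points it follows from $\theta(1)=1$ and $0\le\theta(d)-\theta(d+1)\le1_{[r-1,r+1]}(d)$.

We start with truncated versions of the Lyapunov vectors of [1].

**Lemma 2.5.** *For large $r$, the arcs*

$$\zeta(\tau)=\int_{s<\tau}\theta(\tau-s)\Phi(\tau,s^+)\mathbf 1\,\mu(ds),\qquad \chi(\tau)=2L\int_{t\ge\tau}\theta(t^+-\tau)\Phi(t,\tau)^{\mathsf T}\mathbf 1\,\mu(dt)$$

*have entries in $[1/c,c]$ and satisfy*

$$\mathrm D\zeta\ge A\zeta+\tfrac12\mathbf 1,\qquad \mathrm D^*\chi\ge A^{\mathsf T}\chi^++C^{\mathsf T}\mathbf 1.$$

*Proof.* The upper bound on $\zeta$ follows from (4). By (8), $\mathrm D\zeta\ge A\zeta+(1-ce^{-\alpha r})\mathbf 1$, which gives the first inequality.

In particular, $\dot\zeta_i\ge-L\zeta_i+\frac12$ along flows, and $\zeta_i(j+1)\ge\frac12$ for $j\in\mathbb J$. For any $\tau\in\mathbb H$, either $[\tau-1,\tau]\subset\mathbb H$, or $\tau$ is reached from some $j+1$ by a flow of length at most one. In both cases $\zeta_i(\tau)\ge e^{-L}/2$.

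Finally, $\tau\mapsto\chi(-\tau)/(2L)$ is the arc $\zeta$ of the reflected system, which has axis $-\mathbb H$, jump set $-\mathbb J-1$ and transition matrix $\Phi(-s,-\tau)^{\mathsf T}$. This gives the bounds on $\chi$ and the inequality $\mathrm D^*\chi\ge A^{\mathsf T}\chi^++L\mathbf 1$. It remains to note that $C^{\mathsf T}\mathbf 1\le L\mathbf 1$. ∎

Fix $\kappa>0$, depending only on $(L,M,\alpha)$, such that $\kappa(E^{\mathsf T}\chi^++F^{\mathsf T}\mathbf 1)\le\mathbf 1$. For $\delta\in(0,1)$, put $\lambda_*=\delta\kappa\chi$ and $\sigma_*=\delta\kappa\mathbf 1$.

The next lemma is the key step. It assigns a separate adjoint trajectory to each input time $s$ and each input channel $k$.

**Lemma 2.6.** *Let $\|G\|_p<\gamma_1$, let $\delta\in(0,1)$ and let $r$ be large. There are jointly Borel families of arcs $\lambda_{s,k}\ge\lambda_*$ and of functions $\sigma_{s,k}\ge\sigma_*$ such that*

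$$\mathrm D^*\lambda_{s,k}\ge A^{\mathsf T}\lambda_{s,k}^++C^{\mathsf T}\sigma_{s,k}\quad\text{almost everywhere},\tag{9}$$

$$e_k^{\mathsf T}\big(E(s)^{\mathsf T}\lambda_{s,k}(s^+)+F(s)^{\mathsf T}\sigma_{s,k}(s)\big)\le1\quad\text{for almost every }s,\tag{10}$$

*and, for every output channel $i$ and almost every $t$,*

$$\sum_k\int[\sigma_{s,k}(t)]_i^{1-q}\,G_{ik}(t,ds)\le(1-\delta)^{1-q}\gamma_1^q+c\,\delta^{1-q}r^{-2q}.\tag{11}$$

*For $s\le\tau$, the values of $\lambda_{s,k}$, $|\dot\lambda_{s,k}|$ and $\sigma_{s,k}$ at $\tau$ are dominated by a locally integrable function of $\tau$ alone. Moreover, $\lambda_{s,k}(\tau)$ is obtained from the restriction of the system to $[s-r,\tau+r+1]$ by a rule that commutes with translations.*

*Proof.* **Test functions on a window.** For $a\in\mathbb R$, let $I_a=\mathbb H\cap[a,a+r]$, and let $G_a$ be $G$ with inputs and outputs restricted to $I_a$. On nonnegative functions on $I_a$, consider the order-preserving map

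$$\mathcal T_au=\mathbf 1+\Big(\gamma_1^{-p}\,G_a^*\big[(G_au+\mathbf 1)^{p-1}\big]\Big)^{q-1}.$$

The norms of $G_a$ on $L_p$ and of $G_a^*$ on $L_q$ are at most $\|G\|_p$. Since $(p-1)(q-1)=1$, we have in $L_p(I_a)$

$$\|\mathcal T_au\|\le\|\mathbf 1\|+\gamma_1^{-q}\|G\|_p^{q-1}\big(\|G\|_p\|u\|+\|\mathbf 1\|\big).$$

The coefficient of $\|u\|$ is less than one. The iterates starting from $0$ therefore increase and stay bounded in $L_p(I_a)$, uniformly in $a$. By monotone convergence, their limit $u_a$ is a fixed point.

With $y_a=\gamma_1^{-p}(G_au_a+\mathbf 1)^{p-1}$, we obtain almost everywhere on $I_a$

$$u_a\ge\mathbf 1,\qquad y_a>0,\qquad G_a^*y_a\le u_a^{p-1},\qquad G_au_a\le\gamma_1^q\,y_a^{q-1}.\tag{12}$$

By Tonelli's theorem, the iterates are jointly Borel in $a$ and time, and hence so are $u_a$ and $y_a$. For each $a$, infinite values occur only on a null set, and we replace them by $1$. Outside $I_a$ we set $u_a=\mathbf 1$ and $y_a=0$. By Fubini's theorem, at almost every time, (12) holds for almost every window containing that time.

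**Averaging over windows.** Let $\phi(d)=\frac2r\sin^2(\pi d/r)$ on $[0,r]$ and $\phi=0$ elsewhere, so that $\int\phi=1$. Define

$$
\begin{aligned}
\sigma^0_{s,k}(t)&=\int_{\mathbb R}\phi(s-a)\,[u_a(s)]_k^{1-p}\,y_a(t)\,da,\\
\sigma_{s,k}&=(1-\delta)\sigma^0_{s,k}+\sigma_*,\\
\lambda_{s,k}(\tau)&=(1-\delta)\int_{t\ge\tau}\Phi(t,\tau)^{\mathsf T}C(t)^{\mathsf T}\sigma^0_{s,k}(t)\,\mu(dt)+\lambda_*(\tau).
\end{aligned}
$$

The function $\sigma^0_{s,k}(t)$ vanishes for $|t-s|>r$. It is dominated by $\int y_a(t)\,da$, which is locally integrable because the $y_a$ are uniformly bounded in $L_q$. The integral in the definition of $\lambda_{s,k}$ solves $\mathrm D^*\lambda=A^{\mathsf T}\lambda^++C^{\mathsf T}\sigma^0_{s,k}$. Together with Lemma 2.5, this proves (9) and the domination claim.

Only windows containing $s$ are used, and $\chi(\tau)$ depends only on the system in $[\tau,\tau+r+1]$. This proves the last claim of the lemma.

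By (3), (12) and the choice of $\kappa$, the left side of (10) is at most

$$(1-\delta)\int\phi(s-a)[u_a(s)]_k^{1-p}[G_a^*y_a(s)]_k\,da+\delta\le1.$$

**Proof of (11).** Put

$$\rho(t-s)=\int\phi(t-a)^{1/q}\phi(s-a)^{1/p}\,da.$$

For $v,v'\ge0$ we have

$$0\le v/q+v'/p-v^{1/q}v'^{1/p}\le(\sqrt v-\sqrt{v'})^2.$$

The lower bound is Young's inequality. For the upper bound, add the same nonnegative expression with $p$ and $q$ exchanged, and use $v^{1/q}v'^{1/p}+v^{1/p}v'^{1/q}\ge2\sqrt{vv'}$. Integrating gives

$$0\le1-\rho(d)\le\int\big(\sqrt{\phi(a+d)}-\sqrt{\phi(a)}\big)^2da\le d^2\int\big((\sqrt\phi\,)'\big)^2=\frac{\pi^2d^2}{r^2}.\tag{13}$$

Now fix $t$ and $i$, and define

$$\psi_k(s)=\int_{t-r}^{t}\phi(t-a)\,1_{I_a}(s)\,[u_a(s)]_k\,[y_a(t)]_i^{1-q}\,da.$$

The last inequality of (12) yields

$$\sum_k\int\psi_k(s)\,G_{ik}(t,ds)\le\gamma_1^q.\tag{14}$$

Hölder's inequality in $a$ gives $\rho(t-s)\le\psi_k(s)^{1/q}[\sigma^0_{s,k}(t)]_i^{1/p}$, because the powers of $u_a$ and $y_a$ cancel. Write $\rho=\rho(t-s)$, and apply Hölder's inequality again to the two-term sum $1=\rho+(1-\rho)$:

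$$1\le\Big((1-\delta)^{1-q}\psi_k(s)+(\delta\kappa)^{1-q}(1-\rho)^q\Big)^{1/q}[\sigma_{s,k}(t)]_i^{1/p}.$$

Equivalently,

$$[\sigma_{s,k}(t)]_i^{1-q}\le(1-\delta)^{1-q}\psi_k(s)+(\delta\kappa)^{1-q}(1-\rho)^q,$$

which also holds trivially if $\psi_k(s)=\infty$. Integrate against $G_{ik}(t,ds)$ and sum over $k$. The first term is controlled by (14). The second is controlled by (13) and by (4) with $\beta=2q$. This gives (11). ∎

The following algebraic lemma turns a forward and an adjoint trajectory into a building block for (5)–(6).

**Lemma 2.7.** *Let $g\ge0$ and $\lambda>0$ be arcs, and let $\sigma>0$ satisfy $\mathrm D^*\lambda\ge A^{\mathsf T}\lambda^++C^{\mathsf T}\sigma$. Put $f=g\lambda^{1-q}$, $Q=\operatorname{col}(A,C)$ and $\nu=\operatorname{col}(\lambda^+,\sigma)$. Define*

$$R_{ij}=\nu_i^{1-q}Q_{ij}g_j,\qquad S_{ij}=\nu_iQ_{ij}g_j\lambda_j^{-q}.$$

*At flow points, for $i\le n$, add $(1-q)d_i$ to $R_{ii}$ and $d_i$ to $S_{ii}$, where $d=g\lambda^{-q}\dot\lambda$. Then the entries of $(Q\operatorname{diag}(f),R,S)$ satisfy (6), and*

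$$R\mathbf 1=\begin{bmatrix}\mathrm Df-(\lambda^+)^{1-q}(\mathrm Dg-Ag)\\ \sigma^{1-q}\,(Cg)\end{bmatrix},\qquad S^{\mathsf T}\mathbf 1\le\iota f.$$

*Proof.* Since $(1-q)/q=-1/p$, both cases of (6) hold with equality. The formula for $R\mathbf 1$ follows from $\dot f=\lambda^{1-q}\dot g+(1-q)d$ and $f^+=(\lambda^+)^{1-q}g^+$.

At flow points, $S^{\mathsf T}\mathbf 1=g\lambda^{-q}(Q^{\mathsf T}\nu+\dot\lambda)\le0$. At jump points, $S^{\mathsf T}\mathbf 1=g\lambda^{-q}(Q^{\mathsf T}\nu)\le g\lambda^{1-q}=f$. ∎

We now assemble these blocks.

**Theorem 2.8.** *Let $1<p<\infty$. There are constants $c_0$ and $h_0$, depending only on $(p,L,M,\alpha)$, such that the following holds for all $\gamma_0\ge0$ and $h\ge h_0$. To the systems in $\mathcal S(L,M,\alpha)$ with $\|G\|_p\le\gamma_0$ one can assign certificates of level*

$$\gamma_0+c_0h^{-2}$$

*with memory $h$ and preview $h$. The margin $\varepsilon$ and the bounds on $\xi$ are the same for all these systems.*

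*Proof.* Let $r=h/3$, $\gamma_1=\gamma_0+r^{-2}$ and $\eta=r^{-2q}$. The number $\delta$ is chosen at the end. With the weights of Lemma 2.6, put

$$g_{s,k}(\tau)=\Phi(\tau,s^+)E(s)e_k,\qquad f_{s,k}=g_{s,k}\lambda_{s,k}^{1-q},\qquad f_*=\zeta\lambda_*^{1-q},$$

and

$$\xi=\sum_k\langle f_{\cdot,k}\rangle+\eta f_*.\tag{15}$$

By Lemma 2.6, the families $f_{\cdot,k}$ meet the hypotheses of (8), so $\xi$ is an arc. Since $\lambda_{s,k}\ge\lambda_*$, we have $\eta\zeta\lambda_*^{1-q}\le\xi\le c\lambda_*^{1-q}$. Lemma 2.5 then gives uniform positive bounds on $\xi$.

**Choice of $R$ and $S$.** Apply Lemma 2.7 to each triple $(g_{s,k},\lambda_{s,k},\sigma_{s,k})$ and to $(\zeta,\lambda_*,\sigma_*)$. Superpose the resulting matrices with the same weights as in (15). The integrals converge for almost every $\tau$ by the domination in Lemma 2.6.

This defines the first $n$ columns of $R$ and $S$. They satisfy (6) because that condition defines a closed convex cone. The corresponding column sums of $S$ are at most $\iota\xi$.

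For column $n+k$, let $\nu=\operatorname{col}(\lambda_{\tau,k}(\tau^+),\sigma_{\tau,k}(\tau))$ and set

$$R_{i,n+k}=\nu_i^{1-q}N_{i,n+k},\qquad S_{i,n+k}=\nu_iN_{i,n+k}.$$

Then (6) holds with equality, and the column sum of $S$ is at most $1$ by (10). It remains to bound the row sums of $R$.

**State rows.** We have $\mathrm Dg_{s,k}=Ag_{s,k}$ and $g_{\tau,k}(\tau^+)=E(\tau)e_k$. The vector of the first $n$ row sums is therefore

$$\sum_k\big(f_{\tau,k}(\tau^+)+\langle\mathrm Df_{\cdot,k}\rangle\big)+\eta\,\mathrm Df_*-\eta(\lambda_*^+)^{1-q}(\mathrm D\zeta-A\zeta).$$

Summed over $k$, the last integral in (8) is at most $ce^{-\alpha r}(\lambda_*^+)^{1-q}$. By (8) and Lemma 2.5, the displayed vector is thus at most

$$\mathrm D\xi+\big(ce^{-\alpha r}-\eta/2\big)(\lambda_*^+)^{1-q}\le\mathrm D\xi-\tfrac\eta4(\lambda_*^+)^{1-q}$$

for large $r$. The threshold on $r$ depends on neither $\delta$ nor $\gamma_0$.

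**Output rows.** Since $\theta\le1$, the row sum for output $i$ is at most the left side of (11) at $t=\tau$, plus $\eta(\delta\kappa)^{1-q}(C\zeta)_i$. Hence it is at most

$$(1-\delta)^{1-q}\gamma_1^q+\delta^{1-q}b^q,\qquad b=c_1r^{-2},$$

where $c_1>0$ depends only on $(p,L,M,\alpha)$. For $\delta=b/(\gamma_1+b)$, this expression equals $(\gamma_1+b)^q$. So (5) holds with a uniform margin at the level

$$\gamma_1+b+r^{-2}=\gamma_0+9(c_1+2)h^{-2}.$$

**Memory and preview.** The numbers $r,\gamma_1,\eta,\delta,\kappa$ are common to all the systems considered. By (15) and Lemma 2.6, $\xi(\tau)$ is obtained from the system on $[\tau-2r-1,\tau+r+1]\subset[\tau-h,\tau+h]$ by a rule that commutes with translations. ∎

### 2.3 A necessary and sufficient condition for stability and performance

For a function $V(\tau,x)$, let $\Delta V$ denote $\partial_\tau V+\partial_xV\,(Ax+Ew)$ at flow points and $V(\tau+1,Ax+Ew)-V(\tau,x)$ at jump points.

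**Theorem 2.9.** *Let system (2) be positive, and let $1<p\le\infty$ and $\gamma>0$. Statements (a) and (b) below are equivalent. If $p<\infty$, they are also equivalent to (c).*

*(a) The system is UES and $\|G\|_p<\gamma$.*

*(b) The system has a certificate of level $\gamma$.*

*(c) There are an $\varepsilon'>0$ and an arc $\xi$, with entries between two positive constants, such that $V(\tau,x)=\sum_i\xi_i(\tau)^{1-p}|x_i|^p$ satisfies*

$$\Delta V+\gamma^{-p}\|z\|_p^p+\varepsilon'\big(\|x\|_p^p+\|z\|_p^p\big)\le\|w\|_p^p\tag{16}$$

*for almost every $\tau$ and all $x,w$, where $z=Cx+Fw$.*

*For $p<\infty$, any certificate in (b) can serve as $\xi$ in (c).*

*Proof.* Assume first that $p<\infty$.

**Proof that (a) implies (b).** The system belongs to some class $\mathcal S(L,M,\alpha)$. Apply Theorem 2.8 with $\gamma_0=\|G\|_p$ and $h$ so large that $\gamma_0+c_0h^{-2}\le\gamma$.

**Proof that (b) implies (c).** By positivity, replacing $(x,w)$ by $(|x|,|w|)$ does not decrease $\Delta V$ or $\|z\|_p$. We may therefore assume $x,w\ge0$. Let $x^+=x$ at flow points and $x^+=Ax+Ew$ at jump points, and put

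$$a=\operatorname{col}(x/\xi,\ w),\qquad b=\operatorname{col}(x^+/\xi^+,\ \gamma^{-q}z),\qquad\beta=\operatorname{col}(\mathrm D\xi,\ \gamma^q\mathbf 1).$$

Then $Na=\operatorname{col}(Ax+Ew,z)$. Using $q-pq=-p$, direct substitution gives, at both kinds of points,

$$\Delta V+\iota V+\gamma^{-p}\|z\|_p^p=p\sum_{i,j}b_i^{p-1}N_{ij}a_j-(p-1)\sum_i\beta_ib_i^p.\tag{17}$$

Condition (6) implies

$$p\,b_i^{p-1}N_{ij}a_j\le(p-1)R_{ij}b_i^p+S_{ij}a_j^p.$$

In the first case of (6) this holds because $a_i=b_i$. In the second it is Young's inequality. Summing over $i,j$ and using (5) and (17), we get

$$\Delta V+\gamma^{-p}\|z\|_p^p+(p-1)\varepsilon\|b\|_p^p\le\|w\|_p^p.\tag{18}$$

At flow points this gives (16), since $\xi$ is bounded.

At jump points, let $W=V(\tau+1,x^+)+\gamma^{-p}\|z\|_p^p=\sum_i\beta_ib_i^p$. Since $\beta$ is bounded at these points, (18) gives $(1+2\varepsilon_1)W\le V+\|w\|_p^p$ for a constant $\varepsilon_1>0$. Hence

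$$(1+\varepsilon_1)W\le\frac{1+\varepsilon_1}{1+2\varepsilon_1}V+\|w\|_p^p,$$

which implies (16) for a suitable $\varepsilon'$.

**Proof that (c) implies (a).** For $w=0$, (16) gives $\Delta V\le-\varepsilon_2V$ with $\varepsilon_2\in(0,1)$. As $1-\varepsilon_2\le e^{-\varepsilon_2}$, the function $V$ decays at least like $e^{-\varepsilon_2\tau}$, so the system is UES. For bounded $w$ with compact support, integrating (16) gives $(\gamma^{-p}+\varepsilon')\|Gw\|_{L_p}^p\le\|w\|_{L_p}^p$. By density, $\|G\|_p<\gamma$.

**The case $p=\infty$.** This is the case treated in [1], and we include the argument for completeness. If (7) holds and $\alpha>0$ is small, then $f=e^{-\alpha\tau}\xi$ satisfies $\mathrm Df\ge Af$. Thus $\Phi(\tau,s)\xi(s)\le e^{-\alpha(\tau-s)}\xi(\tau)$, and the system is UES. Variation of constants gives $G\mathbf 1\le C\xi+F\mathbf 1\le(\gamma-\varepsilon)\mathbf 1$, so $\|G\|_\infty<\gamma$.

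Conversely, assume (a) and put

$$\xi(\tau)=\int_{s<\tau}\Phi(\tau,s^+)\big(E(s)\mathbf 1+\varepsilon\mathbf 1\big)\mu(ds).\tag{19}$$

This arc is bounded and satisfies $\mathrm D\xi=A\xi+E\mathbf 1+\varepsilon\mathbf 1$. It is bounded away from zero by the argument of Lemma 2.5. Since $C\xi+F\mathbf 1=G\mathbf 1+O(\varepsilon)$ uniformly in time, (7) holds for small $\varepsilon$. ∎

In the implication from (b) to (a), the stability constants depend only on $p$, $n$, $\gamma$, $\varepsilon$ and the bounds on $\xi$.

### 2.4 Optimality of the rate

The certificate (19) has preview zero. We show that for $1<p<\infty$ neither preview nor memory can be dispensed with, whatever the form of the separable function.

A *sum-separable storage function of level $\gamma$* is a function $V(\tau,x)=\sum_iV_i(\tau,x_i)$, with $V_i\ge0$ and $V_i(\tau,0)=0$, such that along all nonnegative trajectories

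$$V(\tau_2,x(\tau_2))-V(\tau_1,x(\tau_1))\le\int_{[\tau_1,\tau_2)}\big(\|w\|_p^p-\gamma^{-p}\|z\|_p^p\big)\,d\mu.\tag{20}$$

Memory and preview refer to the map $\tau\mapsto V(\tau,\cdot)$. By Theorem 2.9, certificates give such functions, with the same level, memory and preview.

**Theorem 2.10.** *Let $1<p<\infty$. There are a constant $c_p>0$ and a family $\mathcal F\subset\mathcal S(2,1,1)$ of two-state systems with $\|G\|_p\le1$ such that the following holds for every $h\ge1$. Suppose that sum-separable storage functions of level $\gamma$ are assigned to the systems of $\mathcal F$, either with infinite memory and preview $h$, or with memory $h$ and infinite preview. Then*

$$\gamma\ge1+c_ph^{-2}.$$

*Proof.* **The family.** The function $\Psi(v)=(p-1)v^q-pv+1$ satisfies $\Psi(1)=\Psi'(1)=0$. Hence $\Psi(v)\le k_p(v-1)^2$ for $|v-1|\le\frac12$, with some $k_p>0$. Choose $d_0\in(0,\frac18]$ such that $16k_pd_0\le1$ and

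$$(1-2d)^{1-q}+(1+3d)^{1-q}\le2\qquad(0\le d\le d_0).\tag{21}$$

This is possible because, at $d=0$, the left side equals $2$ and has derivative $1-q<0$.

For $T\ge1$, let $d=d_0/T$ and $\mathbb J=\{-1,T\}$. At flow points take $\dot x=-x+w$ and $z=x$ in $\mathbb R^2$. For $i=1,2$, define two systems by the following jumps. All other jump outputs are zero, and $x(T+1)=0$.

| System | Jump at $-1$ | Output at $T$ |
|---|---|---|
| $\Sigma_{T,i}$ | $x(0)=2^{-1/p}\,w_1(-1)\,\mathbf 1$ | $z_1=(1+d)^{1/p}x_i$ |
| $\Sigma'_{T,i}$ | $x(0)=(1-d)^{-1/p}\,w_1(-1)\,e_i$ | $z_1=2^{-1/q}(x_1+x_2)$ |

Let $\mathcal F$ consist of all these systems. Since $A=0$ at both jumps, $\mathcal F\subset\mathcal S(2,1,1)$.

**The gains are at most one.** Take $V=P_1x_1^p+P_2x_2^p$, with $P_1=P_2=1$ outside $[0,T]$. On $[0,T]$ take

$$
\begin{aligned}
P_i&=1+d(2-\tau/T),&P_{3-i}&=1-d(2+\tau/T)&&\text{for }\Sigma_{T,i},\\
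P_i&=1-d(1+\tau/T),&P_{3-i}&=1+d(4-\tau/T)&&\text{for }\Sigma'_{T,i}.
\end{aligned}
$$

By Young's inequality, (20) holds with $\gamma=1$ along flows provided that $\dot P_j+\Psi(P_j)\le0$ for $j=1,2$. This is clear outside $[0,T]$. On $[0,T]$ it follows from $\dot P_j=-d^2/d_0$ and $\Psi(P_j)\le16k_pd^2$.

For $\Sigma_{T,i}$, the two jump inequalities follow from $P_1(0)+P_2(0)=2$ and $P_i(T)=1+d$. For $\Sigma'_{T,i}$, the first follows from $P_i(0)=1-d$. The second follows from (21) and Hölder's inequality,

$$(x_1+x_2)^p\le\big(P_1(T)^{1-q}+P_2(T)^{1-q}\big)^{p-1}V(T,x)\le2^{p-1}V(T,x).$$

Thus $\|Gw\|_{L_p}\le\|w\|_{L_p}$ for $w\ge0$, and positivity gives $\|G\|_p\le1$.

From now on, let $T=2h$ and $\omega=\gamma^{-p}$, and let $V$ denote the assigned storage functions.

**Limited preview.** The systems $\Sigma_{T,1}$ and $\Sigma_{T,2}$ differ only at time $T$, so they share $V(0,\cdot)$. The input $w_1(-1)=2^{1/p}$ steers the zero state to $x(0)=\mathbf 1$. Hence $V_1(0,1)+V_2(0,1)\le2$, and $V_i(0,1)\le1$ for some $i$.

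In $\Sigma_{T,i}$, start from $x(0)=e_i$, and apply $w=e_i$ on $[0,T)$ and $w(T)=0$. The state stays at $e_i$ until time $T$, and (20) gives

$$0\le1+T(1-\omega)-\omega(1+d).$$

Therefore $\gamma^p\ge1+d/(T+1)$.

**Limited memory.** The systems $\Sigma'_{T,1}$ and $\Sigma'_{T,2}$ differ only at time $-1$, so they share $V(T,\cdot)$. In $\Sigma'_{T,i}$, steer the zero state to $x(0)=e_i$ and hold it there with $w=e_i$. This gives

$$V_i(T,1)\le1-d+T(1-\omega),\qquad i=1,2.$$

The jump at $T$ from $x=\mathbf 1$ with $w=0$ gives $2\omega\le V_1(T,1)+V_2(T,1)$. Hence $\omega\le1-d/(T+1)$, and again $\gamma^p\ge1+d/(T+1)$.

In both cases $\gamma^p\ge1+d_0/(6h^2)$, which proves the theorem. ∎

## 3 Stability and hybrid $L_p\times\ell_p$-performance under dwell-time constraints

As in [1, Section 3], consider a positive system whose flow matrices are bounded Borel functions of the time $\vartheta$ elapsed since the last impulse, and whose jump matrices are constant. The dwell-times $T_k=t_{k+1}-t_k$ range over a nonempty set $\mathcal I\subset(0,\infty)$. The choices $\{\bar T\}$, $[\bar T,\infty)$, $[T_{\min},T_{\max}]$ and $(0,\infty)$ give the constant, minimum, range and arbitrary dwell-time constraints.

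The system is *UES under $\mathcal I$* if Definition 2.1 holds with the same constants for all dwell-time sequences. In that case, let $\gamma_p(\mathcal I)$ be the supremum of the gains. Both notions are determined by finite strings of dwell-times, so we may use two-sided sequences.

A *certificate of order $m$ and level $\gamma$* is a function $Z(\vartheta;T_{-m},\dots,T_m)$, defined for $T_j\in\mathcal I$ and $\vartheta\in[0,T_0]$. It must be absolutely continuous in $\vartheta$, have entries between two positive constants, and satisfy the following with a common $\varepsilon>0$.

1. For all $T_{-m},\dots,T_m$ and almost every $\vartheta$, the flow version of (5)–(6) is feasible with $\xi=Z$ and $\mathrm D\xi=\partial_\vartheta Z$.
2. For all $T_{-m},\dots,T_{m+1}$, the jump version is feasible with $\xi=Z(T_0;T_{-m},\dots,T_m)$ and $\mathrm D\xi=Z(0;T_{-m+1},\dots,T_{m+1})$.

These conditions are convex. Let $\Gamma_m$ be the infimum of the levels of the certificates of order $m$, with $\inf\emptyset=\infty$.

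**Theorem 3.1.** *Let $1<p<\infty$ and $\gamma>0$. For the system above, the following are equivalent.*

*(a) The system is UES under $\mathcal I$ and $\gamma_p(\mathcal I)<\gamma$.*

*(b) $\Gamma_m<\gamma$ for some $m$.*

*If the system is UES under $\mathcal I$, then $0\le\Gamma_m-\gamma_p(\mathcal I)=O(m^{-2})$. If, in addition, $\mathcal I$ is a singleton, then $\Gamma_0=\gamma_p(\mathcal I)$.*

*Proof.* Along any dwell-time sequence, a certificate of order $m$ defines a certificate in the sense of Definition 2.2. Its margin and bounds do not depend on the sequence. By Theorem 2.9 and the observation following it, $\Gamma_m<\infty$ implies that the system is UES under $\mathcal I$ and that $\gamma_p(\mathcal I)\le\Gamma_m$.

Conversely, suppose that the system is UES under $\mathcal I$. Then all sequences give systems in one class $\mathcal S(L,M,\alpha)$. Apply Theorem 2.8 with $\gamma_0=\gamma_p(\mathcal I)$ and $h=m\ge h_0$. Each jump occupies one unit of the time axis. The system on $[\tau-m,\tau+m]$ is therefore determined, up to translation, by the timer, the current dwell-time and the $m$ dwell-times on either side. The certificates thus define a function $Z$ of order $m$, and $\Gamma_m\le\gamma_p(\mathcal I)+c_0m^{-2}$.

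If $\mathcal I$ is a singleton, $Z$ is a function of $\vartheta$ alone, so $\Gamma_m$ does not depend on $m$. ∎

The minimum, range and arbitrary dwell-time conditions of [1] concern $p=\infty$ and are stated there as sufficient conditions. Theorem 3.1 obtains necessity for $1<p<\infty$ by letting the certificate depend on the neighboring dwell-times.

## 4 Stabilization with hybrid $L_p\times\ell_p$-performance

On a given time axis, consider

$$\mathrm Dx=Ax+Bu+Ew,\qquad z=Cx+Hu+Fw,\tag{22}$$

with bounded Borel coefficients and $E,F\ge0$. No sign condition is placed on $A,B,C,H$.

Let $\mathcal C_1(\tau),\dots,\mathcal C_n(\tau)$ be convex sets, which may encode zero patterns or bounds on the gains. A feedback $u=K(\tau)x$ is *admissible* if $K$ is bounded and Borel, $Ke_j\in\mathcal C_j$ for all $j$, and the closed loop is positive.

Since $N$ is affine in $X$ for every $p$, the change of variables used in [1, 5] for $p=\infty$ and $p=2$ applies without loss.

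**Theorem 4.1.** *Let $1<p\le\infty$ and $\gamma>0$. The following are equivalent.*

*(a) Some admissible feedback makes (22) UES with hybrid $L_p\times\ell_p$-gain less than $\gamma$.*

*(b) There are an arc $\xi$ with entries between two positive constants, a bounded Borel function $U$ with $Ue_j\in\xi_j\mathcal C_j$ for all $j$, and an $\varepsilon>0$, such that the matrix*

$$N=\begin{bmatrix}AX+BU&E\\CX+HU&F\end{bmatrix},\qquad X=\operatorname{diag}(\xi),$$

*has two properties. Its entries are nonnegative, except possibly the first $n$ diagonal entries at flow points, and (5)–(6) are feasible for it almost everywhere.*

*The conditions in (b) are jointly convex in $(\xi,U,R,S,\gamma^q,\varepsilon)$, and a suitable gain is $K=UX^{-1}$. If all the data are invariant under a group of time translations, the equivalence remains true when $K$, $\xi$ and $U$ are required to be invariant as well.*

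*Proof.* The substitution $U=KX$ turns $N$ into the matrix of Definition 2.2 for the closed loop. The matrices $X$ and $X^{-1}$ are bounded and diagonal, with positive diagonal entries. Hence the sign conditions on $N$ express positivity of the closed loop, and the conditions on $U$ express the remaining admissibility requirements. The equivalence follows from Theorem 2.9.

Convexity holds because $N$ is affine in $(\xi,U)$ and the set $\{(s,v):s>0,\ v\in s\,\mathcal C_j\}$ is convex.

If the data and $K$ are invariant, so is the closed loop. The certificates given by Theorem 2.8 and by (19) commute with translations, so $\xi$ and $U$ are invariant. The converse is immediate. ∎

## 5 Particular cases

### 5.1 A diagonal bounded real lemma

For $p=2$ we obtain a time-varying and impulsive version of the theorem of Tanaka and Langbort [5].

**Corollary 5.1.** *A positive system (2) is UES with $\|G\|_2<\gamma$ if and only if there are an $\varepsilon>0$ and a bounded, uniformly positive definite, diagonal arc $P$ such that*

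$$\begin{bmatrix}\dot P+A^{\mathsf T}P+PA&PE\\E^{\mathsf T}P&-\gamma^2I\end{bmatrix}+\begin{bmatrix}C&F\end{bmatrix}^{\mathsf T}\begin{bmatrix}C&F\end{bmatrix}\preceq-\varepsilon I$$

*at almost every flow point, and*

$$\begin{bmatrix}A&E\\C&F\end{bmatrix}^{\mathsf T}\begin{bmatrix}P^+&0\\0&I\end{bmatrix}\begin{bmatrix}A&E\\C&F\end{bmatrix}-\begin{bmatrix}P&0\\0&\gamma^2I\end{bmatrix}\preceq-\varepsilon I$$

*at every jump point.*

*Proof.* For necessity, apply Theorem 2.9(c) at a level $\gamma'\in(\|G\|_2,\gamma)$, multiply (16) by $\gamma'^2$, and take $P=\gamma'^2X^{-1}$. For sufficiency, $V=x^{\mathsf T}Px$ satisfies

$$\Delta V+\|z\|_2^2+\varepsilon\|x\|_2^2\le(\gamma^2-\varepsilon)\|w\|_2^2,$$

and we conclude as in the proof that (c) implies (a). ∎

### 5.2 Switched, periodic and LTI systems

A continuous-time positive switched system with finitely many modes and a given switching signal has the form (2) with $\mathbb J=\emptyset$, so Theorem 2.9 applies. Suppose that it is UES with common constants over a family of signals, and that $1<p<\infty$. Theorem 2.8 then certifies the worst-case gain to within $O(h^{-2})$, using only the switching signal on $[t-h,t+h]$.

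For periodic systems, Theorem 4.1 characterizes periodic admissible gains through periodic $\xi$ and $U$. For LTI systems and constant gains, all variables can be taken constant, with $\mathrm D\xi=0$ in continuous time and $\mathrm D\xi=\xi$ in discrete time. If the sets $\mathcal C_j$ are constant polyhedra, the design problem for any $1<p<\infty$ is then a finite-dimensional program with linear constraints and three-dimensional power cones.

## 6 Conclusion

Together with the case $p=1$ in [1], Theorem 2.9 shows that separable functions characterize the hybrid gain of LTV positive impulsive systems with bounded coefficients at every exponent. For $1<p<\infty$ such functions must in general depend on both the past and the future. Restricting them to a window of length $h$ costs $\Theta(h^{-2})$ in the worst case.

Two questions remain open. The lower bound concerns a family of systems, so a fixed timer-dependent system may admit a faster rate than the one in Theorem 3.1. Also, Theorem 4.1 assumes that the impulse times are known, and we do not know an exact convex formulation for $1<p<\infty$ when the controller has no preview of them.

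## References

[1] C. Briat, Hybrid $L_\infty\times\ell_\infty$-performance analysis and control of linear time-varying impulsive and switched positive systems, arXiv:2005.01771, 2020.

[2] F. Blanchini, P. Colaneri and M. E. Valcher, Switched positive linear systems, *Foundations and Trends in Systems and Control* 2 (2015), 101–273.

[3] C. Briat, Robust stability and stabilization of uncertain linear positive systems via integral linear constraints: $L_1$- and $L_\infty$-gains characterization, arXiv:1204.3554, 2012.

[4] A. Rantzer, Distributed control of positive systems, arXiv:1203.0047, 2012.

[5] T. Tanaka and C. Langbort, The bounded real lemma for internally positive systems and H-infinity structured static state feedback, *IEEE Transactions on Automatic Control* 56 (2011).

[6] B. Zhu, J. Lam and Y. Ebihara, $L_\infty$-gain analysis of discrete-time positive periodic systems, *Proceedings of MTNS*, 2018.

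[7] S. Z. Khong and A. Rantzer, Diagonal Lyapunov functions for positive linear time-varying systems, *IEEE Conference on Decision and Control*, 2016.

[8] C. Briat, F. Ferrante and C. Prieur, Uniform exponential stability analysis of impulsive linear time-invariant systems on Banach and Hilbert spaces: non-coercive and coercive stability conditions, arXiv:2607.17260, 2026.

[9] C. Briat, Optimal control and dissipativity of linear Hermitian matrix-valued dynamical systems, arXiv:2606.08856, 2026.

[10] E. Vladu, A. Megretski and A. Rantzer, On integral linear constraints on convex cones, arXiv:2604.01511, 2026.

[11] E. Gagliardo, On integral transformations with positive kernel, *Proceedings of the American Mathematical Society* 16 (1965).

[12] G. Pisier, Complex interpolation and regular operators between Banach lattices, *Archiv der Mathematik* 62 (1994).

[13] M. Pirazzini and D. A. Spielman, A fast and accurate algorithm for the $p\to q$ norm of sparse non-negative matrices, arXiv:2611.09601, 2026.

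[14] H. L. Cycon, R. G. Froese, W. Kirsch and B. Simon, *Schrödinger Operators*, Springer, 1987.

[15] S. N. Chandler-Wilde, R. Chonchaiya and M. Lindner, Convergent spectral inclusion sets for banded matrices, arXiv:2306.11138, 2023.

[16] J.-W. Lee and G. E. Dullerud, Optimal disturbance attenuation for discrete-time switched and Markovian jump linear systems, *SIAM Journal on Control and Optimization* 45 (2006).

[17] R. Essick, J.-W. Lee and G. E. Dullerud, Control of linear switched systems with receding horizon modal information, *IEEE Transactions on Automatic Control* 59 (2014).

[18] M. Bohner and A. Peterson, *Dynamic Equations on Time Scales*, Birkhäuser, 2001.
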